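# Combining Data Visualizations at the Intrinsic Dimension: The Median Succeeds Where Weighted Means Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single two-dimensional picture distorts most datasets, so it is natural to combine several pictures into a consensus. We determine how many pictures are needed to recover all pairwise distances, and show that the answer depends on the rule used to combine them. For every Euclidean dataset of intrinsic (doubling) dimension $r$, we construct $O(\varepsilon^{-2}r\log(r/\varepsilon))$ planar visualizations whose entrywise median gives every distance to within a factor $1\pm\varepsilon$. This number does not depend on the sample size, the ambient dimension, or the range of scales in the data. The result extends to all metrics of negative type, tolerates a fraction of order $\varepsilon$ of adversarial visualizations, and in this form is optimal up to logarithmic factors. In contrast, no bounded number of visualizations achieves any bounded distortion under a weighted arithmetic, harmonic or other power mean, even with oracle weights chosen separately for each sample. For the geometric mean we prove this under a mild limit on numerical precision. These results give a model-free answer to a question of Ma, Sun and Zou.

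*KEY WORDS*: data visualization; dimension reduction; doubling dimension; Johnson–Lindenstrauss lemma; median.

## 1 INTRODUCTION

Visualization methods such as PCA, t-SNE and UMAP rest on the belief that high-dimensional data have low intrinsic dimension. That dimension is seldom as low as two. A planar picture therefore places some distant samples together or tears some neighbors apart, and different pictures make different mistakes.

Ma, Sun and Zou (2023) proposed to repair these mistakes by combining $K$ pictures. They average the distance matrices row by row, with spectral weights that vary from sample to sample. They prove consistency in a model where each row is a rescaled copy of the true row plus weakly correlated sub-Gaussian noise. They close by asking whether other combinations, such as weighted geometric or harmonic averages, do better, and how visualizations should be combined optimally.

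Their noise model does not use the fact that each matrix comes from points in a plane. This leaves a basic question open: can a bounded number of actual pictures carry the whole geometry of an intrinsically low-dimensional dataset, and which rule extracts it?

In this paper we answer that question without a model for the distortions. We require every pairwise distance to be recovered with small relative error, so that neighborhoods and global structure are both preserved. The entrywise median achieves this with a number of suitably constructed pictures that is nearly linear in the intrinsic dimension. Weighted power means do not achieve it with any number of pictures that depends only on the intrinsic dimension and the accuracy.

### 1.1 Related Works

Entrywise means and medians of embedding distances were used by Viswanath and Madabhushi (2012). Tomo and Yoneoka (2025) show that the geometric median of independent embeddings converges to its population counterpart, which need not be the geometry of the data.

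Averaging $O(\varepsilon^{-2}\log n)$ random projections recovers all distances among $n$ Euclidean points (Johnson and Lindenstrauss, 1984). For $\ell_1$ data, the same number suffices under the median or the geometric mean (Indyk, 2006; Li, Hastie and Church, 2007).

Whether $\log n$ in the Euclidean lemma can be replaced by a function of the doubling dimension was asked by Lang and Plaut (2001) and by Gupta, Krauthgamer and Lee (2003). The answer is negative (OpenAI, 2026), as it is in $\ell_1$ (Lee, Mendel and Naor, 2005). Bounds free of $n$ are known for smooth manifolds and algebraic sets (Baraniuk and Wakin, 2009; Zhang and Kileel, 2025), and for nearest-neighbor queries (Indyk and Naor, 2007).

The closest results concern *snowflakes* (Assouad, 1983; Gottlieb and Krauthgamer, 2015; Bartal, Recht and Schulman, 2011). For Euclidean data, the last of these represents $\sqrt d$ with distortion $1+\varepsilon$ in $\tilde O(\varepsilon^{-3}r)$ coordinates. Squaring recovers $d$, but this is not a consensus of the distances shown in the pictures. Our theorem concerns $d$ itself and has the rate $\varepsilon^{-2}$.

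We borrow several tools:

- the hash functions of Datar et al. (2004), and rounding by exponential clocks (Buchbinder, Naor and Schwartz, 2013);
- the use of the local lemma in doubling spaces (Gupta et al., 2003; Abraham, Bartal and Neiman, 2008);
- the sparse vectors and encoding method of Larsen and Nelson (2017);
- metric composition (Bartal et al., 2005).

### 1.2 Main Contributions

- We prove a Johnson–Lindenstrauss theorem in the intrinsic dimension for medians of planar pictures (Theorem 1). It covers Euclidean and $\ell_1$ data, for which the corresponding statement about normed spaces is false.
- We show that its number of pictures is optimal up to logarithmic factors (Theorem 2).
- We prove that weighted power means have no such guarantee, even with sample-wise oracle weights (Theorem 3). This covers the spectral meta-distance and the harmonic and geometric alternatives suggested by Ma, Sun and Zou, the last under a precision limit.

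## 2 RESULTS

### 2.1 Median Meta-Distance Methodology

#### 2.1.1 Datasets and Intrinsic Dimension

A dataset is a metric space of $n\ge2$ samples with true distance matrix $P^*$. The *spread* $\Phi(A)$ of a subset $A$ is the ratio of its largest to its smallest nonzero distance. The dataset has *intrinsic dimension at most $r$*, where $r\ge1$, if

$$|A|\le(2\Phi(A))^r\qquad\text{for every subset }A\text{ with }|A|\ge2. \tag{2.1}$$

This is the doubling dimension up to an absolute factor. In particular, if every ball is covered by $\lambda_0$ balls of half the radius, then (2.1) holds with $r=2\log_2\lambda_0$. It always holds with $r=\log_2n$.

The dataset has *negative type* if $P^*_{ij}=\|x_i-x_j\|^2$ for some Euclidean vectors $x_i$. Euclidean, $\ell_1$, Hamming and tree distances all have negative type.

#### 2.1.2 Rules for Combining Visualizations

A visualization is a map $f_k$ from the samples to $\mathbb R^2$, with distance matrix $P^{(k)}$. For odd $K$, the *median meta-distance* is

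$$P^{\rm med}_{ij}=\operatorname{median}\big(P^{(1)}_{ij},\dots,P^{(K)}_{ij}\big).$$

We call the visualizations *$(\varepsilon,\eta)$-faithful* if for each pair $i\ne j$:

- at least $(\frac12+\eta)K$ of the numbers $P^{(k)}_{ij}$ are at most $(1+\varepsilon)P^*_{ij}$;
- at least $(\frac12+\eta)K$ of them are at least $(1-\varepsilon)P^*_{ij}$.

For $\eta>0$ this implies

$$(1-\varepsilon)P^*_{ij}\le P^{\rm med}_{ij}\le(1+\varepsilon)P^*_{ij}\qquad\text{for all }i,j. \tag{2.2}$$

Moreover, (2.2) survives the arbitrary replacement of fewer than $\eta K$ visualizations.

We compare the median with the *sample-wise weighted power means*

$$\widehat P_{ij}=c_i\Big(\sum_kw_{ik}\big(P^{(k)}_{ij}\big)^q\Big)^{1/q}\quad(q\ne0),\qquad \widehat P_{ij}=c_i\prod_k\big(P^{(k)}_{ij}\big)^{w_{ik}}\quad(q=0). \tag{2.3}$$

Here $c_i>0$, $w_{ik}\ge0$ and $\sum_kw_{ik}=1$, and terms of weight zero are omitted. The spectral meta-distance, including its row normalization, has this form with $q=1$.

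#### 2.1.3 Constructing the Candidate Visualizations

A *random layout* is the planar map $H(x)=\xi_{\lfloor\langle g,x\rangle+\theta\rfloor}$. Here $g$ is a standard Gaussian vector, $\theta$ is uniform on $[0,1]$, and the $\xi_m$, $m\in\mathbb Z$, are uniform on the unit disc, all independent. The constants, rounding maps, range of levels and tests used below are specified in Section A.2.

> **Algorithm 1. Candidate visualizations for the median**
>
> **Input:** a distance matrix $P^*$ of negative type, and $r,\varepsilon,K$.
>
> 1. **Take square roots.** Find $S=\{x_1,\dots,x_n\}$ with $\|x_i-x_j\|^2=P^*_{ij}$.
> 2. **Cluster from the bottom up.** For each $k$ and level $\ell$, draw a rounding map $\pi_{k,\ell}$ from $S$ to a $\Lambda^\ell$-net $N_\ell$. Put $a_{k,\ell}=\pi_{k,\ell}\circ\pi_{k,\ell-1}\circ\cdots$.
> 3. **Superpose layouts.** Let $T_{k,\ell}=\{2^{j+k/K}:j\in\mathbb Z\}\cap[\Lambda^\ell,\Lambda^{\ell+1})$. Draw independent layouts $H_{k,t,z}$ for $t\in T_{k,\ell}$ and $z\in N_{\ell+3}$, and set
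> $$f_k(x)=\frac1\mu\sum_\ell\sum_{t\in T_{k,\ell}}t^2\,H_{k,t,a_{k,\ell+3}(x)}\Big(\frac{a_{k,\ell-1}(x)}{t}\Big). \tag{2.4}$$
> 4. **Repair locally.** While some test fails, redraw the random variables on which it depends.
>
> **Output:** $f_1,\dots,f_K$ and $P^{\rm med}$.

The largest scale $t$ that separates $x_i$ from $x_j$ is typically of order $\|x_i-x_j\|$. It displaces them by about $t^2\approx P^*_{ij}$. Averaged over $k$, the ratio $P^{(k)}_{ij}/P^*_{ij}$ has nearly the same law for every pair, and $\mu$ sets the median of this law to one.

Step 2 is what removes the dependence on $n$. Two samples that merge at one level stay merged at all higher levels. A single local event therefore rules out tears at every coarser scale.

### 2.2 Theoretical Guarantees and Limits

#### 2.2.1 Recovery at the Intrinsic Dimension

**Theorem 1.** *There are absolute constants $C,c_0>0$ with the following property. Let $0<\varepsilon\le\frac12$, and let a dataset of negative type have intrinsic dimension at most $r$. For every odd*

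$$K\ge C\,\frac r{\varepsilon^2}\log\frac r\varepsilon,$$

*Algorithm 1 returns $K$ visualizations that are $(\varepsilon,c_0\varepsilon)$-faithful, so that (2.2) holds. The expected number of repairs is at most $2n^2$.*

Theorem 1 is proved in Section A.2. By comparison, there are $\ell_1$ datasets of bounded intrinsic dimension for which the ordinary average needs $n^{\Omega(1/D^2)}$ pictures to reach distortion $D$. This follows from Lee, Mendel and Naor (2005), since a sum of $K$ planar distances is within a factor $\sqrt2$ of a distance in $\ell_1^{2K}$.

The consensus also allows other visualizations to be assessed. By (2.2), each normalized row of $P^{\rm med}$ is within $2\varepsilon$ of the normalized row of $P^*$. Hence the sample-wise concordance of any further visualization with the truth, which eigenscores are designed to estimate, can be computed to within $2\varepsilon$ from the pictures alone.

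Section A.3 proves two extensions.

**Corollary 1.** *(a) Every dataset of intrinsic dimension at most $r$, with an arbitrary metric, has $O(r\log 2r)$ visualizations with $P^*\le P^{\rm med}\le CrP^*$ entrywise.*

*(b) Let Euclidean signals $Y_i^*$ have intrinsic dimension at most $r$ and distance matrix $P^*$. Suppose we know only $\sigma>0$ and vectors $Y_i$ with $\|Y_i-Y_i^*\|\le\sigma$. For $0<\varepsilon\le\frac12$, we can construct $O(\varepsilon^{-2}r\log(r/\varepsilon))$ visualizations with $|P^{\rm med}_{ij}-P^*_{ij}|\le\varepsilon P^*_{ij}+15\sigma$ for all $i,j$.*

In (b), only the dimension of the signal matters. The observations may have dimension of order $\log n$.

#### 2.2.2 Necessity of the Number of Visualizations

**Theorem 2.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $r\ge C\log(1/\varepsilon)$ and odd $K$. If every Euclidean dataset of intrinsic dimension at most $r$ has $K$ visualizations that are $(\varepsilon,c_0\varepsilon)$-faithful, then*

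$$K\ge\frac{c\,r}{\varepsilon^2\log(1/\varepsilon)}.$$

*If only (2.2) is required, then still $K\ge c(r+\varepsilon^{-2})$.*

Theorem 2 is proved in Section A.4. It places no restriction on how the pictures are produced.

#### 2.2.3 Limitations of Weighted Means

**Theorem 3.** *Fix $q\in\mathbb R$, $K\ge1$ and $D\ge1$.*

*(a) If $q\ne0$, there is a finite Euclidean dataset of intrinsic dimension at most $66$ for which no choice of $K$ visualizations, weights $w_{ik}$ and scales $c_i$ in (2.3) gives*

$$P^*_{ij}\le\widehat P_{ij}\le DP^*_{ij}\qquad\text{for all }i\ne j. \tag{2.5}$$

*(b) If $q=0$, there are arbitrarily large datasets in $\mathbb R^3$ for which the same holds, provided that in each visualization the ratio of the largest to the smallest nonzero distance is at most $2^{n^\gamma}$, where $\gamma=1/(72K^3)$.*

Theorem 3 is proved in Sections A.5 and A.6. The condition in (b) permits coordinates with polynomially many bits.

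For $q>0$, the proof starts from the counterexample of OpenAI (2026), which settles the case where all samples share the same weights. Our contribution in that case is to rule out weights that depend on the sample. The cases $q\le0$ do not use that counterexample.

## 3 DISCUSSION

The median is usually recommended as protection against bad candidates. Our results show that it matters even when every candidate is chosen by an oracle that knows the truth. A power mean is sensitive to a single extreme stretch or collapse, whereas the median allows each picture to be badly wrong on some pairs.

The results have limits. Theorem 1 concerns the candidates of Algorithm 1, which share a unit of length. It makes no claim about a given collection of t-SNE or UMAP plots, or about a final planar drawing of the meta-distance. Theorem 3 concerns worst-case relative error, which is stricter than the row-wise cosine studied by Ma, Sun and Zou, and its examples are very large.

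It remains open whether the logarithmic gap between Theorems 1 and 2 can be closed, whether the precision condition in Theorem 3(b) can be removed, and whether the distortion in Corollary 1(a) must grow with $r$ when more pictures are allowed.

---

# Supplement

## A Proof of Main Theorems

### A.1 Notations and Cited Results

The letters $c,C$ denote positive absolute constants. A $\Delta$-net is a maximal subset with pairwise distances at least $\Delta$, and $B(u,s)$ is a closed ball in the dataset. We write $d$ for the true distance and $d_k(x,y)=\|f_k(x)-f_k(y)\|$. Comparing areas shows that, for $R\ge s$,

$$\text{an $s$-separated subset of a disc of radius $R$ has at most $9(R/s)^2$ points.} \tag{A.1}$$

We use two cited results.

**Local lemma** (Moser and Tardos, 2010). Consider finitely many bad events, each determined by a subset of a finite family of independent variables. Suppose each has probability at most $p$ and shares variables with at most $m\ge2$ events, itself included. If $epm\le1$, then repeatedly redrawing the variables of an occurring event ends with none occurring. The expected number of redraws is at most the number of events.

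**Lang–Plaut counterexample** (OpenAI, 2026). Some subset of $\ell_2$ with doubling constant at most $76800$ has no bi-Lipschitz embedding into any $\mathbb R^m$. By compactness, for every $m$ and $D$ it has a finite subset that does not embed in $\mathbb R^m$ with distortion $D$. These subsets satisfy (2.1) with $r=33$.

### A.2 Recovery by the Median: Proof of Theorem 1

We prove a slightly more general statement.

**Proposition 1.** *Let $S$ be a finite Euclidean set with $|A|\le(\kappa\Phi(A))^r$ for all $A\subset S$ with $|A|\ge2$, where $\kappa\ge2$ and $r\ge1$. Let $0<\varepsilon\le\frac12$ and $K\ge C\varepsilon^{-2}r\log(\kappa r/\varepsilon)$. Then Steps 2–4 of Algorithm 1 produce maps that are $(\varepsilon,c_0\varepsilon)$-faithful to $\|x-y\|^2$, after at most $2|S|^2$ repairs in expectation.*

Theorem 1 follows, because the set from Step 1 satisfies $|A|\le(2\Phi(A)^2)^r\le(2\Phi(A))^{2r}$.

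We need two lemmas, which are proved in Section A.7. Let $\phi(u)=\mathbb E\min(1,u|G|)$ with $G\sim N(0,1)$. This function is $1$-Lipschitz and satisfies $\phi(u)\le u$.

For a random layout, $H(x)-H(y)$ has the law of $B\Xi$. Here $B$ is Bernoulli with mean $\phi(\|x-y\|)$, and $\Xi$ is an independent difference of two independent uniform points of the unit disc. For $\nu\in\mathbb R$, define

$$W_\nu=\sum_{j\in\mathbb Z}4^{j+\nu}B_j\Xi_j,\qquad \mathbb P(B_j=1)=\phi(2^{-j-\nu}),$$

with all variables independent. Almost surely only finitely many terms with $j>0$ are nonzero, so the series converges.

**Lemma 1.** *There are absolute constants $\mu,c_1>0$ such that, for all $\nu\in\mathbb R$, $0<s\le\frac12$ and $K\ge C/s$, both*

$$\frac1K\sum_{k=1}^K\mathbb P\big(\|W_{\nu+k/K}\|\le(1+s)\mu\big)\quad\text{and}\quad\frac1K\sum_{k=1}^K\mathbb P\big(\|W_{\nu+k/K}\|\ge(1-s)\mu\big)$$

*are at least $\frac12+c_1s$.*

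Put $M=(6\kappa)^r$. Given a $\Delta$-net $N$ of $S$ and independent standard exponential variables $(E_z)_{z\in N}$, define

$$\omega_z(x)=\big(M^{2-\|x-z\|/\Delta}-1\big)_+,\qquad \pi(x)=\arg\min_{z\in N}E_z/\omega_z(x). \tag{A.2}$$

Then $\|\pi(x)-x\|<2\Delta$, and $\pi(x)$ depends only on the $E_z$ with $\|z-x\|<2\Delta$.

**Lemma 2.** *For $u\in S$ and $s\le\Delta$, the map $\pi$ is constant on $B(u,s)$ with probability at least $1-6(s/\Delta)\log M$.*

**The construction.** Let $\Lambda=C_1(\varepsilon^{-1}\log M)^2$, where $C_1$ is a large absolute constant. Fix $\Lambda^\ell$-nets $N_\ell$. Let the $\pi_{k,\ell}$ be independent maps of the form (A.2) with $\Delta=\Lambda^\ell$, using variables $E_{k,\ell,z}$.

These maps are the identity for all sufficiently negative $\ell$, so $a_{k,\ell}$ is well defined. Every composition $\pi_{k,\ell}\circ\dots\circ\pi_{k,\ell'}$ with $\ell'\le\ell$ moves points by at most $3\Lambda^\ell$.

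In (2.4), we sum over those $\ell$ with $\delta/(2\Lambda^2)\le\Lambda^\ell\le2\Lambda^2R$, where $\delta$ and $R$ are the smallest and largest nonzero distances in $S$.

**The tests.** A *test* is a triple $\tau=(i,u,v)$ with $u,v\in N_{i-3}$ and

$$\Lambda^i/2\le\rho:=\|u-v\|\le2\Lambda^{i+1}.$$

There are at most $2|S|^2$ tests. For each of them, the levels $i-1,\dots,i+2$ all occur in (2.4).

Call $k$ *regular* for $\tau$ if:

- $\pi_{k,i-2}$ is constant on $B(u,4\Lambda^{i-3})$ and on $B(v,4\Lambda^{i-3})$;
- $\pi_{k,i+2}$ is constant on $B(u,5\Lambda^{i+1})$.

By Lemma 2, regularity fails with probability at most $78\Lambda^{-1}\log M$.

For $\ell\ge i-2$, put $b_{k,\ell}=\pi_{k,\ell}\circ\dots\circ\pi_{k,i-2}$. Define

$$V_k=\sum_{\ell=i-1}^{i+2}\sum_{t\in T_{k,\ell}}t^2\left[H_{k,t,b_{k,\ell+3}(u)}\Big(\frac{b_{k,\ell-1}(u)}t\Big)-H_{k,t,b_{k,\ell+3}(u)}\Big(\frac{b_{k,\ell-1}(v)}t\Big)\right].$$

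Set $c_0=c_1/16$. The test *passes* if each of the following two counts is at least $(\frac12+c_0\varepsilon)K$:

$$\#\{k\text{ regular}:\|V_k\|\le(1+\tfrac\varepsilon2)\mu\rho^2\},\qquad\#\{k\text{ regular}:\|V_k\|\ge(1-\tfrac\varepsilon2)\mu\rho^2\}. \tag{A.3}$$

**Passing all tests suffices.** Let $x,y\in S$ satisfy $\Lambda^i\le\|x-y\|<\Lambda^{i+1}$. Choose $u,v\in N_{i-3}$ within $\Lambda^{i-3}$ of $x$ and $y$ respectively. Then $(i,u,v)$ is a test, and $\rho/\|x-y\|$ is within $2\Lambda^{-3}$ of $1$.

Let $k$ be regular. Since $a_{k,i-3}(x)\in B(u,4\Lambda^{i-3})$, we have $a_{k,\ell}(x)=b_{k,\ell}(u)$ for all $\ell\ge i-2$. Likewise $a_{k,\ell}(y)=b_{k,\ell}(v)$. Both $b_{k,i+1}(u)$ and $b_{k,i+1}(v)$ lie in $B(u,5\Lambda^{i+1})$, so $a_{k,\ell}(x)=a_{k,\ell}(y)$ for all $\ell\ge i+2$.

Now expand $\mu(f_k(x)-f_k(y))$ using (2.4). The levels $\ell\ge i+3$ cancel exactly. The levels $i-1,\dots,i+2$ give $V_k$. The remaining scales satisfy $t<\Lambda^{i-1}$ and contribute at most $2\sum t^2\le3\Lambda^{2i-2}$. Thus

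$$\big\|\mu(f_k(x)-f_k(y))-V_k\big\|\le3\Lambda^{-2}\|x-y\|^2.$$

If $C_1$ is large and the test passes, both faithfulness conditions hold for the pair $x,y$.

**Each test is likely to pass.** Condition on the rounding maps. Then $V_k$ is distributed as a sum of $O(\log\Lambda)$ independent terms $t^2B_t\Xi_t$. Since $b_{k,\ell-1}$ moves points by at most $3t/\Lambda$,

$$|\mathbb P(B_t=1)-\phi(\rho/t)|\le6/\Lambda.$$

Put $\nu=-\log_2\rho$. Then $\rho^2W_{\nu+k/K}$ is the corresponding sum over all $t=2^{j+k/K}$, with Bernoulli means exactly $\phi(\rho/t)$. Its terms with $t\ge\Lambda^{i+3}$ all vanish, except with probability at most $\sum\rho/t\le4\Lambda^{-2}$. Its terms with $t<\Lambda^{i-1}$ have total norm at most $12\Lambda^{-2}\rho^2$.

Couple the remaining terms one by one. Outside an event of probability $C(\log M+\log\Lambda)/\Lambda$, the index $k$ is regular and

$$\|V_k-\rho^2W_{\nu+k/K}\|\le12\Lambda^{-2}\rho^2.$$

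For large $C_1$, the exceptional probability is at most $c_1\varepsilon/8$, and $12\Lambda^{-2}\le\mu\varepsilon/4$. By Lemma 1 with $s=\varepsilon/4$, each count in (A.3) has mean at least $(\frac12+2c_0\varepsilon)K$. Different indices $k$ are independent. By Hoeffding's inequality, the test fails with probability at most $2\exp(-2c_0^2\varepsilon^2K)$.

**Completing the proof.** The test $(i,u,v)$ is determined by:

- the variables $E_{k,\ell,z}$ with $i-2\le\ell\le i+5$;
- the layouts $H_{k,t,z}$ with $t\in T_{k,\ell}$ and $i-1\le\ell\le i+2$.

In both cases only points with $\|z-u\|\le4\Lambda^{i+5}$ are involved.

Suppose $(i',u',v')$ shares a variable with this test. Then $|i-i'|\le7$, and both $u'$ and $v'$ lie within $9\Lambda^{i+12}$ of $u$. The net $N_{i'-3}$ is $\Lambda^{i-10}$-separated, so there are at most $15(18\kappa\Lambda^{22})^{2r}$ such tests. The local lemma therefore applies once

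$$30e\,(18\kappa\Lambda^{22})^{2r}\exp(-2c_0^2\varepsilon^2K)\le1.$$

This holds for $K\ge C\varepsilon^{-2}r\log(\kappa r/\varepsilon)$. ∎

### A.3 General Metrics and Noise: Proof of Corollary 1

(a) We use a standard quantitative form of Assouad's embedding and include its proof. Define $\omega=(\omega_z)_z$ by (A.2) in the metric $d$, with $\Delta=2^j$ and $M=12^r$. Put $\psi_j=\omega/\|\omega\|_2$.

Each $\omega(x)$ has at most $M$ nonzero entries and has norm at least $M-1\ge\sqrt{2M}$. Also

$$|\omega_z(x)-\omega_z(y)|\le2^{-j}d(x,y)\,(\log M)\,(\omega_z(x)+\omega_z(y)+1).$$

Hence $\|\psi_j(x)-\psi_j(y)\|\le\min\{\sqrt2,\ 6\cdot2^{-j}d(x,y)\log M\}$. When $d(x,y)\ge2^{j+2}$, the supports are disjoint and this norm equals $\sqrt2$.

It follows that the squared Euclidean distance $\sum_{j\in\mathbb Z}2^j\|\psi_j(x)-\psi_j(y)\|^2$ lies between $d(x,y)/4$ and $Cr\,d(x,y)$. The corresponding Euclidean set satisfies $|A|\le(C\sqrt r\,\Phi(A))^{2r}$. Apply Proposition 1 with $\varepsilon=\frac12$ and rescale.

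(b) Take a $4\sigma$-net of the $Y_i$. On this net, true distances are between $\frac12$ and $\frac32$ times the observed ones. Its subsets therefore satisfy $|A|\le(6\Phi(A))^r\le(2\Phi(A))^{3r}$.

Apply Theorem 1 to the net, and draw each sample at the position of its nearest net point. The distance between the net points assigned to $i$ and $j$ is within $10\sigma$ of $P^*_{ij}$. The total error is at most $\varepsilon(P^*_{ij}+10\sigma)+10\sigma$. ∎

### A.4 Near-Optimality: Proof of Theorem 2

Let $N=\lfloor(8\varepsilon)^{-2}\rfloor$, $Q=\lceil16\varepsilon^{-2}\rceil$ and $m=\lfloor2^{(r-1)/2}\rfloor$. The hypotheses allow us to assume that $N$ is large and that $m\ge\max(N^2,Q)$.

For a sequence $J_1,\dots,J_{m^2}$ of distinct $N$-subsets of $\{1,\dots,m\}$, take the dataset consisting of the unit vectors $e_1,\dots,e_m$ and the vectors $z_s=N^{-1/2}\mathbf 1_{J_s}$. It has at most $2^r$ points, hence dimension at most $r$. The number of sequences is at least $(\binom mN-m^2)^{m^2}\ge m^{Nm^2/4}$. Moreover,

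$$\|z_s-e_j\|=\sqrt2\quad(j\notin J_s),\qquad\|z_s-e_j\|\le\sqrt2(1-4\varepsilon)\quad(j\in J_s).$$

Suppose each such dataset has $K$ visualizations that are $(\varepsilon,\eta)$-faithful. Tile the plane by pixels of side $\varepsilon$. For each $k$ and $j$, list the pixels that meet the closed disc of radius $\sqrt2(1-3\varepsilon)$ about $f_k(e_j)$. Each list has at most $Q$ pixels.

If $j\in J_s$, the pixel of $f_k(z_s)$ is listed for at least $(\frac12+\eta)K$ indices $k$. If $j\notin J_s$, it is listed for at most $(\frac12-\eta)K$ indices, because being listed implies $d_k(z_s,e_j)\le\sqrt2(1-2\varepsilon)$.

Give every pixel of every picture an independent uniform label from an alphabet of size

$$L=\big\lceil(eQ/\eta)\,m^{4/(\eta K)}\big\rceil.$$

An unlisted pixel matches the label of some listed pixel with probability at most $Q/L$. Put $h=\lceil\eta K\rceil$. A given pair $(s,j)$ has $h$ or more such false matches with probability at most $\binom Kh(Q/L)^h\le m^{-4}$. There are $m^3$ pairs, so some labelling avoids this for all of them.

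Under that labelling, $j\in J_s$ exactly when more than $K/2$ pictures give a match. The sequence $(J_s)$ is thus determined by $K(m^2+mQ)\le2Km^2$ labels, where short lists are padded by repetition. Counting sequences gives

$$\frac N4\log m\le2K\log L\le2K\log\frac{2eQ}\eta+\frac8\eta\log m. \tag{A.4}$$

For $\eta=c_0\varepsilon$ and small $\varepsilon_0$, we have $8/\eta\le N/8$. The first claim follows.

Since $K$ is odd, (2.2) is the same as faithfulness with $\eta=1/(2K)$. In that case either $K>N$, or $4eQK\le m^3$ and (A.4) gives $K\ge N/88$.

It remains to show that (2.2) forces $K\ge cr$. Take $2^{\lfloor r\rfloor}$ points at mutual distance $1$. Color the half-open squares of side $\frac13$ with $49$ colors, with period $7$ in each direction. Two points of the same color have distance below $\frac12$ or above $2$. Every pair of samples therefore receives different colors in a picture attaining its median. Hence $2^{\lfloor r\rfloor}\le49^K$. ∎

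### A.5 Failure of Power Means: Proof of Theorem 3(a)

The idea is that the weights of a picture cannot vary freely on a cluster whose distance to a far point it displays correctly. We pass to smaller and smaller clusters until every picture is constrained in this way.

**Reduction.** Suppose (2.5) holds. For $w_{xk}>0$, put $\alpha_k(x)=c_xw_{xk}^{1/q}$ and $e_k(x,y)=\alpha_k(x)d_k(x,y)$. Replace $D$ by $DK^{1/|q|}$ and multiply all $\alpha_k$ by a suitable common constant. Then

$$d\le\max_ke_k\le Dd\quad(q>0),\qquad d\le\min_ke_k\le Dd\quad(q<0), \tag{A.5}$$

where $k$ ranges over the indices with $w_{xk}>0$.

Call $k$ *accurate* for $(x,y)$ if $w_{xk}>0$ and $d(x,y)\le e_k(x,y)\le Dd(x,y)$. Every ordered pair of distinct samples has an accurate index.

**The dataset.** Choose a finite Euclidean set $X$, of diameter at most $1$ and dimension at most $33$, as follows.

- If $q>0$, let $X$ have no embedding in $\mathbb R^{2K}$ with distortion $36D^3\sqrt K$ (Section A.1).
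- If $q<0$, let $X=(2m)^{-1}\{1,\dots,m\}^3$, where $m^3>1+9K(36D^3m)^2$.

Let $\delta$ be the smallest distance in $X$. Put $\lambda=\delta/(36D^3)$ and $T=(K+1)^{K+1}$. The dataset $Z$ consists of the words $(\xi_1,\dots,\xi_T)\in X^T$, realized as the vectors $(\lambda\xi_1,\dots,\lambda^T\xi_T)$. If two words first differ at position $i$, with letters $\xi$ and $\zeta$, then

$$\lambda^i\|\xi-\zeta\|\le d(x,y)\le2\lambda^i\|\xi-\zeta\|. \tag{A.6}$$

To bound the dimension, let $A\subset Z$ have diameter $R$ and smallest distance $s$. Let $i\le j$ be the earliest and latest positions at which two words of $A$ first differ. If $i=j$, then (A.6) gives $|A|\le(4R/s)^{33}$.

If $i<j$, we count the possible letters given the preceding ones. There are at most $(2R\lambda^{-i}/\delta)^{33}$ at position $i$, at most $(2/\delta)^{33}$ at each intermediate position, and at most $(4\lambda^j/s)^{33}$ at position $j$. Since $2\lambda\le\delta$, the product is again at most $(4R/s)^{33}$. So $Z$ has dimension at most $66$.

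**Anchors.** Say that $k$ is *anchored* on $A\subset Z$ if there is $y_0\notin A$ such that, for all $x\in A$, the index $k$ is accurate for $(x,y_0)$ and $d(x,y_0)\ge2D\operatorname{diam}A$. This property passes to subsets. We claim that if $k$ is anchored on $A$ and $x,y\in A$, then

$$e_k(x,y)\le Dd(x,y)\quad\Longrightarrow\quad\frac1{3D}\le\frac{\alpha_k(x)}{\alpha_k(y)}\le3D. \tag{A.7}$$

Indeed, $e_k(x,y)\le d(x,y_0)/2\le e_k(x,y_0)/2$. So both $d_k(y,y_0)/d_k(x,y_0)$ and $d(y,y_0)/d(x,y_0)$ lie in $[\frac12,\frac32]$. The claim now follows from accuracy and the identity

$$\frac{\alpha_k(x)}{\alpha_k(y)}=\frac{e_k(x,y_0)}{e_k(y,y_0)}\cdot\frac{d_k(y,y_0)}{d_k(x,y_0)}.$$

**Anchored indices do not suffice.** Let the words of $A$ share their first $i-1$ letters. Suppose that $A_\xi=\{x\in A:x_i=\xi\}$ is nonempty for every $\xi\in X$, and that all indices in a set $I$ are anchored on $A$. We claim:

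$(*)$ *There are $\xi\ne\zeta$ and $y\in A_\zeta$ such that no $k\in I$ is accurate for any pair $(x,y)$ with $x\in A_\xi$.*

Let $q>0$. Fix $x_0\in A$ and points $y_\xi\in A_\xi$. Put $F(x)=(\alpha_k(x_0)f_k(x))_{k\in I}$, and give the target the maximum of the planar norms. By (A.5) and (A.7), $F$ is $3D^2$-Lipschitz on $A$.

If $(*)$ fails, then for each $\xi\ne\zeta$ some $x\in A_\xi$ satisfies $\|F(x)-F(y_\zeta)\|\ge\lambda^i\|\xi-\zeta\|/(3D)$. Also $\|F(x)-F(y_\xi)\|\le6D^2\lambda^{i+1}=\lambda^i\delta/(6D)$. Therefore

$$\frac{\lambda^i}{6D}\|\xi-\zeta\|\le\|F(y_\xi)-F(y_\zeta)\|\le6D^2\lambda^i\|\xi-\zeta\|.$$

This embeds $X$ in $\mathbb R^{2K}$ with distortion at most $36D^3\sqrt K$, a contradiction.

Let $q<0$. Fix any $\zeta$ and $y\in A_\zeta$, and let $k\in I$. From each $A_\xi$ with $\xi\neq\zeta$, choose one $x$ such that $k$ is accurate for $(x,y)$, if there is one.

By (A.5)–(A.7), the chosen points $\alpha_k(y)f_k(x)$ lie within $6D^2\lambda^i$ of $\alpha_k(y)f_k(y)$ and are $\lambda^i\delta/(3D)$-separated. By (A.1), there are at most $9(36D^3m)^2$ of them. Summing over $k\in I$ leaves some letter $\xi\neq\zeta$ unused, by the choice of $m$. This proves $(*)$.

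**Iteration.** We use a standard tree rank. The empty set has rank $0$, and nonempty sets have rank at least $1$. For $s\ge1$, a set has rank at least $s+1$ if there is a prefix $p$ such that, for every $\xi\in X$, its words beginning with $p\xi$ form a set of rank at least $s$.

Rank is monotone under inclusion. It is also subadditive: if $\operatorname{rank}B\le t$ and $\operatorname{rank}(A\cup B)\ge s+t$, then $\operatorname{rank}A\ge s$. For $s=1$, this says that $A$ is nonempty. For larger $s$, apply the statement for $s-1$ below each letter following a prefix that witnesses the rank of $A\cup B$.

Start with $A=Z$, which has rank at least $T$, and $I=\emptyset$. Suppose $\operatorname{rank}A\ge Ks+1$ with $s\ge1$. Restrict $A$ to a prefix below which every $A_\xi$ has rank at least $Ks$, and take $\xi$ and $y$ from $(*)$.

Color each $x\in A_\xi$ by an index accurate for $(x,y)$. No color belongs to $I$. By subadditivity, the class $A'$ of some color $k$ has rank at least $s$. For $x\in A'$,

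$$d(x,y)\ge\lambda^i\delta\ge4D\lambda^{i+1}\ge2D\operatorname{diam}A'.$$

So $k$ is anchored on $A'$. Replace $(A,I)$ by $(A',I\cup\{k\})$.

The choice of $T$ allows $K+1$ such steps. They produce $K+1$ distinct indices, which is impossible. ∎

### A.6 Failure of the Geometric Mean: Proof of Theorem 3(b)

Let $L=2K+1$, let $b$ be a large integer, and put $\beta=1/(2b)$. The dataset consists of the $n=b^{3L}$ points $\sum_{i=1}^Lv_i\beta^i$ with digits $v_i\in\{0,\dots,b-1\}^3$. If $x\ne y$ share exactly $i$ initial digits, then

$$\beta^{i+1}/2\le d(x,y)\le\beta^i. \tag{A.8}$$

Suppose (2.5) holds, and put $B=n^\gamma$. The choice of $\gamma$ gives $B^{K(L+1)}\le b^{1/2}$. After adjusting the scales $c_x$, we may assume that all nonzero $d_k$ lie in $[2^{-B},1]$.

**Making the weights constant.** Classify samples by the vector $(\lceil KBw_{xk}\rceil)_k$. The largest class $A$ has at least $n/(KB+2)^K$ members. Let $w$ be the weight vector of one member, and discard the indices with $w_k=0$. The remaining indices have positive weight throughout $A$, so their pictures are injective on $A$.

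Put $\Pi=\prod_kd_k^{w_k}$. On $A$, replacing $w_x$ by $w$ changes the product by a factor of at most $2$. So $d/2\le c_x\Pi\le2Dd$. Since $\Pi$ and $d$ are symmetric, $c_x/c_y\le4D$ for $x,y\in A$. After rescaling all pictures by one common factor,

$$d\le\Pi\le D'd\quad\text{on }A,\qquad D'=16D^2.$$

**Making the cluster sizes constant.** For $0\le i<L$, choose a representative from each nonempty group of points of $A$ with the same first $i$ digits. Let $z_i(x)$ be the representative of the group of $x$. There are at most $2b^{3L-3}$ representatives in all.

Classify the other points of $A$ by the array $(\lceil\log_2d_k(x,z_i(x))\rceil)_{k,i}$, which takes at most $(B+2)^{KL}$ values. For large $b$, the largest class $A'$ satisfies

$$|A'|\ge c_Kb^{3L-1/2}, \tag{A.9}$$

where $c_K>0$ depends only on $K$.

Let $(m_{k,i})$ be the array of this class, and put $\rho_{k,i}=\min_{i'\le i}2^{m_{k,i'}+1}$. These radii are nonincreasing in $i$. If $x,y\in A'$ share at least $i$ initial digits, the triangle inequality gives $d_k(x,y)\le\rho_{k,i}$. Moreover,

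$$\prod_k\rho_{k,i}^{w_k}\le4\Pi(x,z_i(x))\le4D'\beta^i. \tag{A.10}$$

**Packing.** Let $x\ne y$ in $A'$ share exactly $i$ initial digits. By (A.8) and (A.10), for each $k$,

$$\beta^{i+1}/2\le\Pi(x,y)\le\big(d_k(x,y)/\rho_{k,i}\big)^{w_k}\,4D'\beta^i.$$

So $f_k(A')$ is $\rho_{k,L-1}(\beta/(8D'))^{1/w_k}$-separated. It also lies in a disc of radius $\rho_{k,0}$. By (A.1),

$$|A'|\le9\,(\rho_{k,0}/\rho_{k,L-1})^2\,(8D'/\beta)^{2/w_k}. \tag{A.11}$$

By (A.9), two points of $A'$ share $L-1$ initial digits, so $\prod_k\rho_{k,L-1}^{w_k}\ge\beta^L/2$. Raise (A.11) to the power $w_k$, multiply over $k$, and use (A.10) with $i=0$. This gives

$$|A'|\le9(8D')^{2K+2}\beta^{-2L-2K}=9(8D')^{2K+2}(2b)^{3L-1}.$$

For large $b$, this contradicts (A.9). ∎

### A.7 Proof of Auxiliary Lemmas 1 and 2

*Proof of Lemma 1.* The law of $W_\nu$ has period $1$ in $\nu$. Let $W=W_U$, with $U$ uniform on $[0,1]$. Almost surely some $B_j$ equals $1$, and $\Xi_j$ has a density, so $W$ has a density. Choose $\mu>0$ with $\mathbb P(\|W\|\le\mu)=\frac12$.

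Fix $J$ with $4^J\ge4\mu$. Consider the event that $B_J=1$, $B_{J-1}=0$, and $B_j=0$ for all $j>J$. Since $0<\phi(u)<1$ and $\phi(u)\le u$, its probability is bounded below uniformly in $\nu\in[0,1]$. On this event, the terms with $j\ne J$ have total norm at most $4^{J+\nu}/6$.

The density of $\Xi_J$ is bounded below on the unit disc, and $2\mu\le4^{J+\nu}/2$. So the density of $W$ is bounded below on the disc of radius $2\mu$. Hence, for some $c_1>0$,

$$\mathbb P\big(\|W\|\le(1+\tfrac s2)\mu\big)\ge\tfrac12+2c_1s,\qquad\mathbb P\big(\|W\|\ge(1-\tfrac s2)\mu\big)\ge\tfrac12+2c_1s. \tag{A.12}$$

Next, $u\phi'(u)=\mathbb E\big[u|G|\,\mathbf 1\{u|G|<1\}\big]\le\min(u,1/u)$. It follows that

$$\sum_j|\phi(2^{-j-\nu})-\phi(2^{-j-\nu'})|\le3|\nu-\nu'|.$$

Thus, when $|\nu-\nu'|\le1/K$, there is a coupling in which $W_{\nu'}=4^{\nu'-\nu}W_\nu$ with probability at least $1-3/K$.

Compare each phase $\nu+k/K$ with a uniform phase in the preceding interval of length $1/K$. These intervals cover one period. For $K\ge C/s$, the factor $4^{1/K}$ and the loss $3/K$ are absorbed by the slack in (A.12), which proves the lemma. ∎

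*Proof of Lemma 2.* Let $\omega_z^+$ and $\omega_z^-$ be the maximum and minimum of $\omega_z$ on $B(u,s)$, and put $\Omega=\sum_z\omega_z^+$.

Only net points within $3\Delta$ of $u$ can have $\omega_z^+>0$, and there are at most $M$ of them. Some net point is within $\Delta$ of $u$, so $\Omega\ge M-1\ge M/2$. Since $\log(1+\omega_z)$ is $(\log M)/\Delta$-Lipschitz,

$$\omega_z^+-\omega_z^-\le(2s/\Delta)(\log M)(\omega_z^++1).$$

If $E_z/\omega_z^-<E_{z'}/\omega_{z'}^+$ for all $z'\ne z$, then $\pi\equiv z$ on the ball. These events are disjoint, and the event for $z$ has probability at least $\omega_z^-/\Omega$. So $\pi$ fails to be constant with probability at most

$$\frac1\Omega\sum_z(\omega_z^+-\omega_z^-)\le\frac{2s}\Delta(\log M)\Big(1+\frac M\Omega\Big)\le\frac{6s}\Delta\log M.\qquad∎$$
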